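\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\dd}{\,\mathrm d}

\title[Backward reachability for state-constrained games]{Backward Reachability for State-Constrained Stochastic Differential Games: One Bellman Equation and an Effective Positivstellensatz}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{State constraints, stochastic differential games, jump diffusions, stochastic target problems, viscosity solutions, sums of squares}

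\begin{document}

\begin{abstract}
We study zero-sum games for jump diffusions with bounded Lipschitz data. Both players act on the drift, the diffusion and the jumps. The minimizer must keep the state in a closed set, up to a tolerance that tends to zero. No ellipticity, controllability, convexity or Isaacs condition is imposed. We prove that the epigraph of the lower value is the zero set of the value function of an unconstrained \emph{one-player} problem. This function is the unique continuous viscosity solution, in its growth class, of a Bellman equation. For polynomial data on compact semialgebraic sets, we obtain semidefinite programs whose values increase to the lower value of the game. The degree needed to match, within $\varepsilon$, the game with penalty $k$ and sampling step $h$ is polynomial in $k/(\varepsilon h)$. If the constraint set is invariant and the noise is uncontrolled, or is controlled only by a separate input of the minimizer, the error at degree $q$ is $O(q^{-\gamma})$ for some $\gamma>0$. For deterministic polynomial games, the programs give outer approximations of the finite-horizon discriminating kernel that lie in the kernel of an $O(q^{-\gamma})$-neighborhood of the constraint set.
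\end{abstract}

\maketitle

\section{Introduction}

Let two players steer the following system, driven by a Brownian motion $B$ and an independent compensated Poisson random measure $\tilde N$:
\begin{equation}\label{sde}
\mathrm dx_s=f(x_s,u_s,v_s)\dd s+\sigma(x_s,u_s,v_s)\dd B_s+\int_E\chi(x_{s-},u_s,v_s,e)\tilde N(\mathrm de,\mathrm ds),
\end{equation}
with $x_0=a$. The first player chooses $u$, pays the cost $J$ below, and is responsible for the \emph{state constraint} $x_s\in\Gamma$, where $\Gamma\subset\R^n$ is closed. With $d(x)=\operatorname{dist}(x,\Gamma)\wedge1$, the cost and the constraint violation over the remaining horizon $T-t$ are
\[
J(u,v)=\E\Bigl[\int_0^{T-t}l(x_s,u_s,v_s)\dd s+m(x_{T-t})\Bigr],\qquad D(u,v)=\E\int_0^{T-t}d(x_s)\dd s.
\]
Let $\zeta$ range over the nonanticipative strategies of the first player, and put
\begin{equation}\label{value}
V_\delta(t,a)=\inf\Bigl\{\sup_vJ(\zeta[v],v)\ \Big|\ \sup_vD(\zeta[v],v)\le\delta\Bigr\},\qquad V=\lim_{\delta\downarrow0}V_\delta.
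\end{equation}
We call $V$ the \emph{lower value of the state-constrained game}. It may be discontinuous or infinite. For $\Gamma=\R^n$ it is the usual lower value, which solves an Isaacs equation whose Hamiltonian is in general neither convex nor concave.

Our first result removes the second player. We replace $v$ by an uncontrolled Markov chain and give the first player a budget $b$. The value function $W$ of the resulting unconstrained control problem satisfies (Theorem \ref{level})
\begin{equation}\label{main1}
W(t,a,b,v)=0\quad\Longleftrightarrow\quad b\ge V(t,a).
\end{equation}
Moreover, $W$ is the unique continuous viscosity solution, in its growth class, of
\begin{equation}\label{hjb}
\inf_c\cL^cW+d=0,\qquad W(T,x,b,v)=(m(x)-b)^+,
\end{equation}
where the $\cL^c$ are linear integro-differential operators (Theorem \ref{unique}). Thus the graph of the value of a game is the free boundary of a Bellman equation. These results hold for bounded Lipschitz data and compact action sets.

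Our second result uses the fact that the subsolutions of \eqref{hjb}, unlike those of an Isaacs equation, form a convex set. For polynomial data on compact semialgebraic sets, we construct a semidefinite program for each degree $q$. Its value $V^{[q]}$ satisfies (Theorem \ref{sdp})
\begin{equation}\label{main2}
V^{[q]}\uparrow V(0,\cdot),\qquad V^{[q]}\ge P_{k,h}(0,\cdot)-\varepsilon\quad\text{if }q\ge\bigl(2k/(\varepsilon h)\bigr)^C
\end{equation}
on $\Gamma$. Here $P_{k,h}$ is the value of the game with penalty $kD$ in which the maximizer moves at multiples of $h$. Under a structural condition on the noise, which covers all deterministic games and all games with uncontrolled noise, \eqref{main2} gives algebraic error bounds (Corollaries \ref{rate} and \ref{kernel}).

The level-set treatment of state constraints was developed for deterministic systems in \cite{ABZ} and for diffusions in \cite{BPZ}, the latter using the equivalence of control and target problems from \cite{BD}. Moon \cite{Moon} treated jump diffusions, assuming that the auxiliary problem has an optimal control, and proposed the extension to two-player games with nonanticipative strategies. That question is our starting point. In earlier work on reachability and target games \cite{Card,MBT,BMN}, both players remain in the characterization. Unconstrained stochastic games are treated in \cite{FS,Biswas,BHL}. The state constraints in \cite{BLL} are enforced by reflection, which is a different problem.

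Convex duality for one player is classical \cite{FV}. It leads to convergent semidefinite hierarchies for optimal control \cite{LHPT} and controlled invariant sets \cite{KHJ}, with rates obtained from effective versions of Putinar's theorem \cite{Putinar,BM,STL}. Static polynomial games are treated in \cite{LL}. The published convergence results for such hierarchies that we know of concern a single decision maker or static games.

Replacing a control by random marks is an idea of Bouchard \cite{Bouchard} for switching problems and of Kharroubi and Pham \cite{KP} for Bellman equations. Random inputs are also used to convexify a discrete-time, one-player problem in \cite{reach}. We randomize only the opponent. The remaining player may hedge $B$ and $\tilde N$, as in \cite{Moon}, but may not hedge the marks. The exponential in our proof is familiar from risk-sensitive control \cite{James}, where a game appears as a singular limit. In \eqref{main1}, by contrast, the auxiliary problem is fixed.

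The main obstacle to \eqref{main2} is that the chain imitates a good opponent only with very small probability. Our subsolutions therefore vary by exponentially large factors, and a direct use of \cite{BM} would give an exponential degree bound. In Section \ref{proofsec} we extract explicit squares that carry all of this variation. The remaining polynomial has a polynomially bounded ratio of maximum to minimum.

Section \ref{setting} fixes the assumptions. Sections \ref{target} and \ref{pde} prove \eqref{main1} and the characterization by \eqref{hjb}. Section \ref{programs} states the results on semidefinite programs, and Section \ref{proofsec} proves the main one. The appendices contain the sampling and regularization arguments.

\section{Notation and Problem Statement}\label{setting}

\subsection{Notation}
The game is played on the canonical Wiener--Poisson space with its augmented filtration $(\mathcal F_s)$. The Brownian motion is $r$-dimensional. The Poisson measure has L\'evy measure $\pi$ on $E=\R^{n_0}\setminus\{0\}$, where $\int(1\wedge|e|^2)\pi(\mathrm de)<\infty$, and $G^2=L^2(\pi)$. We write $b^\pm=\max\{\pm b,0\}$. Constants $C$ may change from line to line and depend only on the data, unless stated otherwise. The generator of \eqref{sde} is
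\begin{align*}
A^{u,v}\psi={}&\langle f,D_x\psi\rangle+\tfrac12\operatorname{Tr}(\sigma\sigma^\top D_x^2\psi)\\
&+\int_E\bigl[\psi(x+\chi)-\psi(x)-\langle D_x\psi,\chi\rangle\bigr]\pi(\mathrm de).
\end{align*}

\subsection{Problem Statement}
\begin{assumption}\label{A1}
The action sets $U$ and $\V$ are nonempty compact subsets of Euclidean spaces, and $\Gamma$ is nonempty and closed. The functions $f,\sigma,l,m$ are defined on the whole space, and are bounded and Lipschitz with constant $L\ge1$. The function $\chi(\cdot,e)$ is bounded and Lipschitz with constant $L(1\wedge|e|)$, and $\chi$ is continuous in $e$ uniformly in $(x,u,v)$. Finally, $l,m\ge0$.
\end{assumption}

Fix $M\ge1$ with $T\sup l+\sup m\le M$. Controls are predictable processes with values in $U$ or $\V$. A strategy $\zeta$ maps $\V$-valued controls to $U$-valued controls, so that controls which agree a.e.\ on $[0,s]\times\Omega$ have images which agree there. With $\inf\emptyset=\infty$, the value $V$ lies in $[0,M]\cup\{\infty\}$.

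The tolerance in \eqref{value} matters. The value $V_0$ with an almost sure constraint satisfies $V\le V_0$, and the inequality can be strict: take $\mathrm dx=u\dd s$, $U=\{-1,1\}$ and $\Gamma=\{0\}$. We call $\Gamma$ \emph{invariant} if every trajectory starting in $\Gamma$ stays there almost surely. In that case all $V_\delta$ equal the unconstrained lower value on $\Gamma$.

For $k\ge1$ let $l_k=l+kd$ and $P_k(t,a)=\inf_\zeta\sup_v(J+kD)(\zeta[v],v)$.

\begin{lemma}\label{pen}
For $\delta>0$ we have $\min\{V_\delta,k\delta\}\le P_k\le V$. Hence $P_k\uparrow V$.
\end{lemma}
\begin{proof}
Clearly $P_k\le V_\delta+k\delta$; let $\delta\downarrow0$. If $P_k<k\delta$, every sufficiently good strategy for $P_k$ satisfies $\sup_vD\le\delta$, because $J\ge0$. Thus $V_\delta\le P_k$.
\end{proof}

We use the following facts from \cite[Theorems 2.1--2.3]{Biswas}, valid under Assumption \ref{A1}. The function $P_k$ is a bounded continuous viscosity solution of
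\begin{equation}\label{isaacs}
\partial_tP+\max_{v\in\V}\min_{u\in U}\{A^{u,v}P+l_k\}=0,\qquad P(T,\cdot)=m.
\end{equation}
Comparison holds for bounded semicontinuous sub- and supersolutions of \eqref{isaacs}. Also,
\begin{equation}\label{dpp}
P_k(t,a)=\inf_\zeta\sup_v\E\Bigl[\int_0^hl_k(x_s,\zeta[v]_s,v_s)\dd s+P_k(t+h,x_h)\Bigr].
\end{equation}

From now on $h\in(0,1]$ and $T/h$ is an integer. The \emph{sampled game} is defined on the grid $\{0,h,\dots,T\}$ by $P_{k,h}(T,\cdot)=m$ and
\begin{equation}\label{sampled}
P_{k,h}(t,a)=\max_{v\in\V}\inf_u\E\Bigl[\int_0^hl_k(x_s,u_s,v)\dd s+P_{k,h}(t+h,x_h)\Bigr].
\end{equation}
Here $v$ is constant on $[0,h]$ and $u$ is an arbitrary control. The next assumption is used only to estimate the sampling error.

\begin{assumption}\label{A2}
We have $U=U_1\times U_2$, and $\sigma,\chi$ depend on the actions only through $u^1\in U_1$. Moreover, $f=f^1(x,u^1)+f^2(x,u^2,v)$ and $l=l^1(x,u^1)+l^2(x,u^2,v)$.
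\end{assumption}

Every game with uncontrolled $\sigma$ and $\chi$ satisfies this with $U_1$ a point. Every one-player problem satisfies it with $U_2$ and $\V$ points. The next lemma is proved in Appendix \ref{appA}.

\begin{lemma}\label{sampling}
Under Assumption \ref{A1}, $P_{k,h}(t,\cdot)$ is $Ck$-Lipschitz, and $P_{k,h}(0,\cdot)\to P_k(0,\cdot)$ locally uniformly as $h\to0$. If Assumption \ref{A2} also holds, then $P_k(0,\cdot)\le P_{k,h}(0,\cdot)+Ck\sqrt h$.
\end{lemma}

\section{Equivalent One-Player Stochastic Target Problem}\label{target}

\subsection{The Auxiliary Problem}
Fix a probability measure $\mu$ with support $\V$. Enlarge the space by an independent Poisson measure of intensity $\mathrm ds\,\mu(\mathrm dv')$. Let $\nu$ start at $v\in\V$ and jump to the mark $v'$ at each of its atoms. An auxiliary control is a triple $(u,\alpha,\beta)$ with values in $U\times\R^r\times G^2$, predictable in the enlarged filtration, with $\E\int(|\alpha_s|^2+\|\beta_s\|_{G^2}^2)\dd s<\infty$. Let $x$ solve \eqref{sde} with $v_s=\nu_{s-}$, and let
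\[
y_s=b-\int_0^sl(x_{s'},u_{s'},\nu_{s'})\dd s'+\int_0^s\alpha_{s'}^\top\dd B_{s'}+\int_0^s\!\int_E\beta_{s'}(e)\tilde N(\mathrm de,\mathrm ds').
\]
There is no integral against the jumps of $\nu$. The auxiliary state is $\xi_s=(x_s,y_s,\nu_s)\in\mathcal X=\R^n\times\R\times\V$, and
\begin{equation}\label{W}
W(t,a,b,v)=\inf_{u,\alpha,\beta}\bar J,\qquad \bar J=\E\Bigl[(m(x_{T-t})-y_{T-t})^++\int_0^{T-t}d(x_s)\dd s\Bigr].
\end{equation}

For a constant control $c=(u,\alpha,\beta)$, the space-time generator of $\xi$ is
\[
\cL^c\phi=\cL_0^{u,\alpha}\phi+\int_E\Delta_{\chi(x,u,v,e),\beta(e)}\phi\ \pi(\mathrm de).
\]
With $\widehat\sigma=\binom{\sigma}{\alpha^\top}$, the terms are
\begin{align*}
\cL_0^{u,\alpha}\phi&=\partial_t\phi+\langle f,D_x\phi\rangle-l\,\partial_b\phi+\tfrac12\operatorname{Tr}(\widehat\sigma\widehat\sigma^\top D^2_{(x,b)}\phi)+\mathcal M\phi,\\
\mathcal M\phi&=\int_\V[\phi(t,x,b,v')-\phi(t,x,b,v)]\mu(\mathrm dv'),\\
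\Delta_{\chi,\beta}\phi&=\phi(t,x+\chi,b+\beta,v)-\phi-\langle D_x\phi,\chi\rangle-\beta\,\partial_b\phi.
\end{align*}

\begin{theorem}\label{level}
Under Assumption \ref{A1}, for all $(t,a,b,v)\in[0,T]\times\mathcal X$,
\[
W(t,a,b,v)=0\quad\Longleftrightarrow\quad b\ge V(t,a).
\]
\end{theorem}

The case $t=T$ is trivial. Since $T$ is arbitrary, it suffices to treat $t=0$. The next two subsections prepare the two implications.

\subsection{Superhedging}
\begin{lemma}\label{hedge}
Let Assumption \ref{A1} hold, and let $V(0,a)\le b\le M$ and $v\in\V$. There are auxiliary controls with arbitrarily small $\bar J$ such that
\[
|y|\le2M,\qquad|\beta|\le M,\qquad\E\int_0^T(|\alpha_s|^2+\|\beta_s\|_{G^2}^2)\dd s\le4M^2.
\]
\end{lemma}
\begin{proof}
Let $\varepsilon\in(0,\frac12)$ and $k=(M+1)/\varepsilon$. By Lemmas \ref{pen} and \ref{sampling}, $P_{k,h}(0,a)\le b+\varepsilon$ for all small $h$. Let $F$ be a finite $h$-net of $\V$, and put $j=T/h$.

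The expectation in \eqref{sampled} is Lipschitz in the initial state, uniformly in $u$. For each grid time and each action in $F$, we may therefore choose $\varepsilon/j$-optimal controls that depend on the current state through a countable Borel partition. Concatenating them gives a control $u^w$ for each $w=(w_0,\dots,w_{j-1})\in F^j$. Up to time $(i+1)h$ it depends only on $w_0,\dots,w_i$. Let $C^w\in[0,M]$ be the realized cost and $D^w$ the realized integral of $d$. By \eqref{sampled},
\begin{equation}\label{tree}
\E[C^w+kD^w]\le b+2\varepsilon.
\end{equation}
This remains true when $w$ is random and each $w_i$ is $\mathcal F_{ih}$-measurable.

Define $Y_j(w)=C^w$ and
\[
Y_i(w_0,\dots,w_{i-1})=\max_{w_i\in F}\E[Y_{i+1}(w_0,\dots,w_i)\mid\mathcal F_{ih}].
\]
These variables lie in $[0,M]$. Choosing maximizers successively and using \eqref{tree} gives $Y_0\le b+2\varepsilon$. Define a martingale $Z^w$ by $Z_0^w=0$ and
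\[
Z_s^w-Z_{ih}^w=\E[Y_{i+1}\mid\mathcal F_s]-\E[Y_{i+1}\mid\mathcal F_{ih}],\qquad s\in[ih,(i+1)h].
\]
Induction gives $Y_0+Z_s^w\ge\E[Y_{i+1}\mid\mathcal F_s]$ on this interval. Hence
\[
b+Z^w\ge-2\varepsilon,\qquad b+Z_T^w\ge C^w-2\varepsilon.
\]
By martingale representation, $Z^w$ has integrands $(\alpha^w,\beta^w)$. On $(ih,(i+1)h]$ they depend only on $w_0,\dots,w_i$. The jumps of $Z^w$ are bounded by $M$, so we may take $|\beta^w|\le M$.

Now let $w_i$ be a point of $F$ nearest to $\nu_{ih}$. Then $(u^w,\alpha^w,\beta^w)$ is an auxiliary control. Set the two integrands to zero after the first time that $b+Z^w\ge M$. The stopped process $b+Z^w$ lies in $[-1,2M]$, which gives the three asserted bounds.

It remains to estimate $\bar J$. Since $\E|\nu_s-w_i|^2\le Ch$ on $[ih,(i+1)h]$, the realized cost and violation under $\nu$ differ from $C^w$ and $D^w$ by at most $C\sqrt h$ in $L^1$. If the integrands were stopped, then $y_T\ge m(x_T)$. Otherwise $m(x_T)-y_T$ is at most $2\varepsilon$ plus the difference of the two realized costs. Finally, $\E D^w\le\varepsilon$ by \eqref{tree} and the independence of $\nu$. Thus $\bar J\le3\varepsilon+C\sqrt h$.
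\end{proof}

\subsection{Characterization of the Zero-Level Set}
For the converse we use smooth functions indexed by the maximizer's action. Each is a strict subsolution wherever it is nearly the largest. The construction is in Appendix \ref{appB}.

\begin{proposition}\label{switch}
Let Assumption \ref{A1} hold. For $k\ge1$ and $\varepsilon\in(0,1]$, put $\eta=\varepsilon h$ and $\Lambda=2k/\eta$. There is a smooth function $\psi(t,x,v)$, defined for $t\in[0,T]$ and all $x,v$, with $\|\psi\|_{C^3}\le\Lambda^C$ and the following properties for $v\in\V$:
\begin{enumerate}
\item[(i)] $\psi(T,x,v)\le m(x)-\varepsilon$ and $\psi(0,x,v)\ge P_{k,h}(0,x)-C\varepsilon$;
\item[(ii)] at each $(t,x,v)$, at least one of the following holds:
\[
\min_{u\in U}\{\partial_t\psi+A^{u,v}\psi+l_k\}\ge\varepsilon,\qquad\max_{v'\in\V}\psi(t,x,v')\ge\psi(t,x,v)+\eta/2.
\]
\end{enumerate}
\end{proposition}

For a $C^2$ function $\Theta$, let $\Theta[s',s]=\Theta(s')-\Theta(s)-\Theta'(s)(s'-s)$. If $\phi=\Theta(\psi-b)$, the chain rule gives
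\begin{equation}\label{chain}
\begin{split}
\cL^c\phi={}&\Theta'(\psi-b)\,(\partial_t\psi+A^{u,v}\psi+l)+\mathcal M\phi+\tfrac12\Theta''(\psi-b)\,|\sigma^\top D_x\psi-\alpha|^2\\
&+\int_E\Theta\bigl[\psi(t,x+\chi,v)-b-\beta(e),\ \psi-b\bigr]\pi(\mathrm de).
\end{split}
\end{equation}
When $\Theta$ is convex, the last two terms are nonnegative for all $\alpha$ and $\beta$.

\begin{proof}[Proof of Theorem \ref{level}]
If $b\ge V(0,a)$, then $W(0,a,b,v)=0$ by Lemma \ref{hedge} and monotonicity in $b$.

Let $b<V(0,a)$. By Lemmas \ref{pen} and \ref{sampling}, we can choose $k,h,\varepsilon$ so that the function in Proposition \ref{switch} satisfies $\psi(0,a,v)>b$. Constants in the rest of this proof may depend on $\psi$. For large $\kappa$ we have, everywhere and for all $u$,
\begin{equation}\label{exp}
\partial_t\psi+A^{u,v}\psi+l_k+\frac1\kappa\int_\V\bigl(e^{\kappa(\psi(t,x,v')-\psi(t,x,v))}-1\bigr)\mu(\mathrm dv')\ge0.
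\end{equation}
In the first case of (ii), $\kappa\ge1/\varepsilon$ suffices. In the second, the exponent is at least $\kappa\eta/4$ on a ball of fixed radius centered in $\V$. The $\mu$-measures of such balls have a positive lower bound, and the other terms are bounded below.

Choose a convex increasing $C^2$ function $\Theta$, with bounded first and second derivatives, such that $\Theta(s)=(e^{\kappa s}-1)/\kappa$ for $s\le\sup|\psi|+1$. Put $\phi=\Theta(\psi-b)$. By \eqref{chain} and \eqref{exp}, $\cL^c\phi\ge-Cd$ for every $c$ wherever the budget is at least $-1$.

Take any auxiliary control, and let $\tau=\inf\{s:y_s<-1\}\wedge T$. If $y_\tau\le-1$, then $\phi(\tau,\xi_\tau)\le Cy_\tau^-$. Otherwise $\tau=T$, and (i) gives $\phi(T,\xi_T)\le C(m(x_T)-y_T)^+$. Since $y$ is a supermartingale and $m\ge0$,
\[
\E y_\tau^-\le\E y_T^-\le\E(m(x_T)-y_T)^+.
\]
It\^o's formula now yields
\[
0<\phi(0,a,b,v)\le\E\phi(\tau,\xi_\tau)+C\E\int_0^Td(x_s)\dd s\le C\bar J.
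\]
The constant does not depend on the control, so $W(0,a,b,v)>0$.
\end{proof}

\section{The Bellman Equation: Existence and Uniqueness of the Viscosity Solution}\label{pde}

Put $\cH\phi=\inf_c\cL^c\phi+d$, which may equal $-\infty$. A \emph{test function} is a continuous function whose derivatives $\partial_t$, $D_{(x,b)}$ and $D^2_{(x,b)}$ are bounded and continuous. Let $\mathcal W$ be the class of continuous functions $w$ on $[0,T]\times\mathcal X$ for which $w-b^-$ is bounded.

\begin{definition}\label{visc}
Let $w\in\mathcal W$. Below, $\phi$ is a test function on a slab $(t_1,t_2)\times\mathcal X$ with $0\le t_1<t_2\le T$, and extrema are taken over that slab.

We call $w$ a \emph{subsolution} of \eqref{hjb} if $w(T,\cdot)\le(m-b)^+$ and $\cH\phi\ge0$ at every maximum point of $w-\phi$.

We call $w$ a \emph{supersolution} if $w(T,\cdot)\ge(m-b)^+$ and the lower semicontinuous envelope of $\cH\phi$ is nonpositive at every strict minimum point of $w-\phi$. A minimum point is strict if all minimizing sequences converge to it. A \emph{viscosity solution} is both a subsolution and a supersolution.
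\end{definition}

The envelope accounts for the unbounded controls $\alpha$ and $\beta$.

\begin{theorem}\label{unique}
Under Assumption \ref{A1}, $W$ is the unique viscosity solution of \eqref{hjb} in $\mathcal W$. Every subsolution lies below $W$, and every supersolution lies above it.
\end{theorem}

The proof rests on the next lemma, which is proved in Appendix \ref{appB}.

\begin{lemma}\label{smooth}
Let Assumption \ref{A1} hold, and let $\delta>0$.
\begin{enumerate}
\item[(i)] We have $W\in\mathcal W$. Under every constant control,
\[
W(t,\xi_0)\le\E\Bigl[\int_0^\tau d(x_s)\dd s+W(t+\tau,\xi_\tau)\Bigr].
\]
\item[(ii)] There is a test function $\phi_\delta$ on $[0,T]\times\mathcal X$ with $W-\delta\le\phi_\delta\le W$ and $\cH\phi_\delta\ge0$.
\item[(iii)] Fix a constant control $c$, a time $t_2\le T$ and a Lipschitz function $g$ on $\mathcal X$. Put $W^{c,g}(t,\xi_0)=\E[\int_0^{t_2-t}d(x_s)\dd s+g(\xi_{t_2-t})]$. There is a test function $\phi$ on $[0,t_2]\times\mathcal X$ with $W^{c,g}\le\phi\le W^{c,g}+\delta$ and $\cL^c\phi+d\le0$.
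\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{unique}]
\emph{Existence.} The subsolution property follows from Lemma \ref{smooth}(i) and It\^o's formula. Suppose that the supersolution property fails. Then, for some $\phi$, the function $W-\phi$ has a strict minimum $0$ at a point, and $\cH\phi>0$ on a neighborhood $O$ of that point that is relatively compact in the slab. For some $\delta>0$ we have $W-\phi\ge4\delta$ in the slab outside $O$.

Choose a smooth convex $\Theta$ with $0\le\Theta'\le1$, $\Theta(s)\ge s$, and $\Theta(s)=0$ for $s\le-\delta$. The function
\[
\Phi=\phi_\delta+\Theta(\phi+\delta-\phi_\delta)
\]
equals $\phi_\delta$ outside $O$, and so extends to a test function on $[0,T]\times\mathcal X$. By convexity,
\[
\cL^c\Phi+d\ge(1-\Theta')(\cL^c\phi_\delta+d)+\Theta'(\cL^c\phi+d)\ge0.
\]
Since $\Phi(T,\cdot)\le(m-b)^+$, It\^o's formula gives $\Phi\le W$. But $\Phi\ge W+\delta$ at the minimum point, a contradiction.

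\emph{Supersolutions.} Let $w$ be a supersolution, let $\varepsilon\in(0,\frac12)$, and put
\[
\phi=(1-2\varepsilon)\phi_\delta-\varepsilon\bigl(b+\sqrt{1+|x|^2}+1/t+C_0(T-t)\bigr).
\]
For large $C_0$ we have $\cH\phi\ge\varepsilon$. Since $2b^-+b=|b|$, the function $w-\phi$ is bounded below by $\varepsilon(|b|+|x|+1/t)$ minus a constant. At $t=T$ it is at least $\varepsilon(|b|+\sqrt{1+|x|^2})$.

Suppose that $w-\phi$ is negative somewhere. After a small linear function of $(t,x,b,v)$ is added to $\phi$, the minimum is still negative and is attained with $0<t<T$. The minimum value is concave in the coefficients of the linear function. At a point where it is differentiable, the minimizer is unique and hence strict. The perturbation changes $\cL^c\phi$ by a small amount, uniformly in $c$. We may thus keep $\cH\phi\ge\varepsilon/2$ everywhere, contradicting Definition \ref{visc}. Hence $w\ge\phi$. Letting $\varepsilon,\delta\to0$ and using continuity at $t=0$ gives $w\ge W$.

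\emph{Subsolutions.} Let $w$ be a subsolution. Fix $c$, times $t_1<t_2$, and a Lipschitz $g\ge w(t_2,\cdot)$ with $g-b^-$ bounded. Take $\phi$ from Lemma \ref{smooth}(iii), and note that $w-\phi$ is bounded. If $C_0$ is large, depending on $c$, then
\[
\tilde\phi=\phi+\varepsilon\bigl(\sqrt{1+|x|^2+b^2}+1/(t-t_1)+C_0(t_2-t)\bigr)
\]
satisfies $\cL^c\tilde\phi+d<0$. A positive supremum of $w-\tilde\phi$ would be attained with $t_1<t<t_2$, which is impossible. Hence $w\le W^{c,g}$ on $[t_1,t_2]\times\mathcal X$. Letting $g$ decrease to $w(t_2,\cdot)$ gives
\[
w(t_1,\xi_0)\le\E\Bigl[\int_0^{t_2-t_1}d(x_s)\dd s+w(t_2,\xi_{t_2-t_1})\Bigr].
\]
By iteration, $w\le\bar J$ for all predictable step controls with finitely many values. These controls are dense in $L^2$, and $\bar J$ is continuous in the control. Thus $w\le W$.
\end{proof}

\section{Semidefinite Programs for the Value of the Game}\label{programs}

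\begin{assumption}\label{A3}
Each of $\Gamma,U,\V$ is described by finitely many polynomial inequalities $g_i\ge0$, one of which describes a ball. The support of $\pi$ is bounded. For $(x,u,v)\in\Gamma\times U\times\V$ and $e\in\operatorname{supp}\pi$, the functions $f,\sigma,\chi,l,m$ agree with polynomials, and the polynomial for $\chi$ vanishes at $e=0$. Every ball of radius $s\le1$ centered in $\V$ has $\mu$-measure at least $s^C/C$.
\end{assumption}

The last condition only restricts our choice of $\mu$. One can always take $\sum_{j\ge1}2^{-j}\mu_j$, with $\mu_j$ uniform on a smallest $2^{-j}$-net of $\V$. On a box or a ball, normalized Lebesgue measure works. In polynomial identities, the coefficients stand for their polynomial representatives.

Let $\Sigma_q$ be the cone of sums of squares of degree at most $q$. For a set $S$ described by inequalities $g_i\ge0$, let $Q_q(S)$ consist of the polynomials $s_0+\sum_is_ig_i$, where the $s_i$ are sums of squares and every summand has degree at most $q$. We describe $[0,T]$ by $t(T-t)\ge0$ and $I=[-2M,2M]$ by $4M^2-b^2\ge0$. Fix $v_0\in\V$, and put
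\[
S=[0,T]\times\Gamma\times I\times U\times\V,\qquad S_T=\{(x,b,v)\in\Gamma\times I\times\V: b\ge m(x)\}.
\]

\begin{definition}
A polynomial $p(x)$ belongs to $\mathcal P_q$ if there are polynomials $\phi(t,x,b,v)$ and $\omega(t,x,b,u,v,e)$ of degree at most $q$ such that $\omega$ has no terms of degree $0$ or $1$ in $e$, and
\begin{align}
\phi(0,x,b,v_0)+b-p(x)&\in Q_q(\Gamma\times I),\label{C1}\\
-\phi(T,x,b,v)&\in Q_q(S_T),\label{C2}\\
\Delta_{\chi(x,u,v,e),\beta}\phi-\omega&\in\Sigma_q,\label{C3}\\
\cL_0^{u,\alpha}\phi+\int_E\omega\,\pi(\mathrm de)&\in Q_q(S\times\R^r).\label{C4}
\end{align}
Here $\alpha\in\R^r$ and $\beta\in\R$ are polynomial variables. For $a\in\Gamma$, put $V^{[q]}(a)=\sup\{p(a):p\in\mathcal P_q\}$.
\end{definition}

The left-hand sides are linear in $(p,\phi,\omega)$ and involve finitely many moments of $\mu$ and $\pi$. Hence $V^{[q]}(a)$ is the value of one semidefinite program. For a fixed game, its numbers of variables and constraints are polynomial in $q$.

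\begin{theorem}\label{sdp}
Let Assumptions \ref{A1} and \ref{A3} hold.
\begin{enumerate}
\item[(i)] Every $p\in\mathcal P_q$ satisfies $p\le V(0,\cdot)$ on $\Gamma$.
\item[(ii)] There is a constant $C$, depending only on the data and $\mu$, with the following property. If $k\ge1$, $\varepsilon\in(0,1]$ and $q\ge(2k/(\varepsilon h))^C$, then some $p\in\mathcal P_q$ satisfies $p\ge P_{k,h}(0,\cdot)-\varepsilon$ on $\Gamma$.
\item[(iii)] Every polynomial $p$ with $p<V(0,\cdot)$ on $\Gamma$ belongs to some $\mathcal P_q$. Moreover, $V^{[q]}(a)\uparrow V(0,a)$ for every $a\in\Gamma$.
\end{enumerate}
\end{theorem}

Parts (i) and (iii) form a Positivstellensatz for the value of the game, and part (ii) makes it effective. We prove the theorem in Section \ref{proofsec}.

\begin{corollary}\label{rate}
Let Assumptions \ref{A1}--\ref{A3} hold. For $\delta\in(0,1)$ and $q\ge(2/\delta)^C$,
\[
\min\{V_\delta(0,\cdot),1/\delta\}-\delta\le V^{[q]}\le V(0,\cdot)\quad\text{on }\Gamma.
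\]
If $\Gamma$ is also invariant, there is $\gamma>0$ such that $0\le V(0,\cdot)-V^{[q]}\le Cq^{-\gamma}$ on $\Gamma$.
\end{corollary}
\begin{proof}
Take $k=\delta^{-2}$ and $\varepsilon=\delta/2$. Choose $h$ of order $\delta^6$ so that the sampling error in Lemma \ref{sampling} is at most $\delta/2$. Then apply Lemma \ref{pen} and Theorem \ref{sdp}. If $\Gamma$ is invariant, then $V_\delta=V\le M$ on $\Gamma$. Small values of $q$ are covered because $0\in\mathcal P_q$.
\end{proof}

For deterministic games the bounds can be stated with exact constraints. Let $V_\delta^{\det}(a)$ be the lower value, with deterministic controls and strategies, when the first player must ensure $\operatorname{dist}(x_s,\Gamma)\le\delta$ for all $s\le T$ and all $v$. The set $\mathcal D_\delta=\{V_\delta^{\det}<\infty\}$ is the finite-horizon discriminating kernel of the closed $\delta$-neighborhood of $\Gamma$.

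\begin{corollary}\label{kernel}
Let Assumptions \ref{A1} and \ref{A3} hold with $\sigma=0$ and $\chi=0$. For $\delta\in(0,1)$ and $q\ge(2/\delta)^C$,
\[
\min\{V_\delta^{\det},1/\delta\}-\delta\le V^{[q]}\le V_0^{\det}\quad\text{on }\Gamma.
\]
In particular, for $l=m=0$ we have $\mathcal D_0\subset\{a\in\Gamma:V^{[q]}(a)\le0\}\subset\mathcal D_\delta$.
\end{corollary}
\begin{proof}
The deterministic penalized lower value solves \eqref{isaacs} \cite{ES}, so it equals $P_k$. Therefore $P_k(0,\cdot)\le V_0^{\det}$, and $V(0,\cdot)\le V_0^{\det}$. Along a trajectory starting in $\Gamma$, the function $d(x_s)$ is $L$-Lipschitz and starts at $0$. Thus $\int_0^Td(x_s)\dd s\le\delta^2/(2L)$ implies $\sup_sd(x_s)\le\delta$. For $k=2L\delta^{-3}$, the argument of Lemma \ref{pen} gives $\min\{V_\delta^{\det},1/\delta\}\le P_k(0,\cdot)$ on $\Gamma$. Conclude as in Corollary \ref{rate}.
\end{proof}

\subsection*{Concluding Remarks}
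Theorem \ref{sdp}(ii) converts any estimate of the sampling error into a degree bound, for arbitrary controlled noise. We have proved such an estimate only under Assumption \ref{A2}. With an active constraint, the remaining error is $V-V_\delta$, for which we claim no rate. The exponents depend on the dimensions and on the polynomials describing the sets. The certificates can have very large coefficients, and we make no claim about numerical performance.

\section{Proof of Theorem \ref{sdp}}\label{proofsec}

\subsection{Proof of (i)}
Let $a\in\Gamma$. We may assume that $b=V(0,a)$ is finite. By \eqref{C3} and \eqref{C4}, $\cL^c\phi\ge0$ on $[0,T]\times\Gamma\times I\times\V$ whenever $\beta\in G^2$ is bounded.

Start the auxiliary system from $(a,b,v_0)$, with a control from Lemma \ref{hedge} such that $\bar J\le\varepsilon$. For $\delta\in(0,1)$ let $\tau=\inf\{s:d(x_s)>\delta\}\wedge T$. The process stays in a fixed bounded set up to and including $\tau$. Constants below may depend on $\phi$.

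Before $\tau$, compare $x_s$ with a nearest point of $\Gamma$. Assumption \ref{A1}, with Taylor's formula for the jump term, gives
\[
\cL^{c_s}\phi(s,\xi_s)\ge-C\delta(1+|\alpha_s|^2+\|\beta_s\|_{G^2}^2).
\]
If $d(x_\tau)<\delta$, then $\tau=T$. In that case let $x'\in\Gamma$ be nearest to $x_T$. Since $(x',\max\{y_T,m(x')\},\nu_T)\in S_T$, condition \eqref{C2} gives $\phi(T,\xi_T)\le C\delta+C(m(x_T)-y_T)^+$. By It\^o's formula,
\begin{equation}\label{weak}
\phi(0,a,b,v_0)\le C\bigl(\delta+\varepsilon+\mathbb P(d(x_\tau)\ge\delta)\bigr).
\end{equation}
For $\theta\in(0,T)$ put $\tau'=\tau\wedge(T-\theta)$. The coefficients are bounded, so
\[
\E d(x_\tau)\le\E d(x_{\tau'})+C\sqrt\theta\le\frac1\theta\E\int_{\tau'}^{\tau'+\theta}d(x_s)\dd s+C\sqrt\theta\le\frac\varepsilon\theta+C\sqrt\theta.
\]
Let $\varepsilon$, then $\theta$, then $\delta$ tend to zero in \eqref{weak}. We obtain $\phi(0,a,b,v_0)\le0$, and \eqref{C1} gives $p(a)\le b$.

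\subsection{Polynomial Approximation}
We now prove (ii). We use the following rescaled form of \cite[Theorem 1.7]{BM}.

\begin{quote}
Let $S'\subset\R^j$, $j\ge2$, be nonempty and described by fixed polynomial inequalities. Suppose that $R_0^2-|X|^2\in Q_q(S')$ for some $q$. Then there is $C$ such that every nonconstant polynomial $\Pi$ with $\min_{S'}\Pi>0$ belongs to $Q_q(S')$ for
\begin{equation}\label{put}
q\ge C\Bigl(\deg\Pi\cdot\frac{\max_{[-R_0,R_0]^j}|\Pi|}{\min_{S'}\Pi}\Bigr)^C.
\end{equation}
\end{quote}

This applies to $\Gamma$, $S_T$ and $S$ with a common $R_0$, because of the ball constraints and the identity $T^2-t^2=2t(T-t)+(T-t)^2$. Let $\mathcal K$ be the corresponding cube in the variables $(t,x,b,u,v)$.

Take $\psi,\eta,\Lambda$ from Proposition \ref{switch}. Since $\Lambda\ge2$, constants can be absorbed in powers of $\Lambda$. Extend $\psi$ to all $t\in\R$ with $C^3$ norm at most $\Lambda^C$. On a fixed cube, its tensor Bernstein polynomial of order $j$ approximates it in $C^2$ within $C\|\psi\|_{C^3}/\sqrt j$. We use a cube containing all points $(t,x,v)$ and $(t,x+\chi,v)$ that arise from $\mathcal K$ and $\operatorname{supp}\pi$. This gives a polynomial $\hat\psi$ of degree at most $\Lambda^C$ whose $C^2$ error is a sufficiently small constant multiple of $\eta$. Put
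\[
G=\partial_t\hat\psi+A^{u,v}\hat\psi+l,\qquad s=\hat\psi(t,x,v')-\hat\psi(t,x,v).
\]
By Assumption \ref{A3}, $G$ is a polynomial, and $|G|\le\Lambda^C$ on $\mathcal K$. On $\Gamma\times\V$,
\begin{equation}\label{ends}
\hat\psi(T,\cdot)\le m-\varepsilon/2,\qquad\hat\psi(0,\cdot)\ge P_{k,h}(0,\cdot)-C\varepsilon.
\end{equation}
Since $d=0$ on $\Gamma$, every point of $S$ satisfies
\begin{equation}\label{alt}
G\ge\varepsilon/2\qquad\text{or}\qquad\mu\{v':s\ge\eta/4\}\ge\Lambda^{-C}.
\end{equation}
For the second case we used the Lipschitz bound on $\psi$ and the lower bound on the $\mu$-measure of balls.

\subsection{Extraction of Squares}
Choose $R\in[1,\Lambda^C]$ with $|\hat\psi|+|b|\le R/2$ on $\mathcal K$, and put
\[
z=1+(\hat\psi-b)/R.
\]
Then $z\in[\frac12,\frac32]$ and $|s|\le R$ on $\mathcal K$, for all $v'\in\V$. Let $\lambda\ge2$, to be chosen below, and let $K$ be the least even integer with
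\begin{equation}\label{K}
K\ge16R(\lambda+1)/\eta.
\end{equation}
Our certificate is
\begin{gather*}
p=\hat\psi(0,\cdot,v_0),\qquad\phi=\frac RK(z^K-1),\\
\omega=z^{K-1}\bigl[\hat\psi(t,x+\chi,v)-\hat\psi-\langle D_x\hat\psi,\chi\rangle\bigr].
\end{gather*}
The polynomial $\omega$ vanishes to second order at $e=0$, as required.

The binary form
\[
F_K(X,Y)=\frac RK\bigl(X^K-KY^{K-1}X+(K-1)Y^K\bigr)
\]
is nonnegative, because $X^K$ is convex. A nonnegative binary form is a sum of squares, and so is any polynomial obtained from it by substitution. The left side of \eqref{C1} is $F_K(z,1)$ evaluated at $t=0$, $v=v_0$. The left side of \eqref{C3} is
\[
F_K\bigl(1+(\hat\psi(t,x+\chi,v)-b-\beta)/R,\ z\bigr).
\]
Both are therefore sums of squares. For \eqref{C2}, write
\begin{equation}\label{term}
-\phi=\frac RK(1+z^2+\dots+z^{K-2})(1-z^2).
\end{equation}
At $t=T$, \eqref{ends} gives $1-z^2\ge\varepsilon/(2R)$ on $S_T$, while $|1-z^2|\le2$ on the cube. By \eqref{put}, this factor belongs to $Q_q(S_T)$ for some $q\le\Lambda^C$.

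It remains to prove \eqref{C4}. The term $\mathcal M\phi$ contains $(z+s/R)^K$, whose ratio to $z^K$ can be exponentially large. We bound it below by a tangent line at a point that depends on $s$.

Consider the continuous function that is $0$ for $s\le\eta/8$, is $1+\lambda/K$ for $s\ge\eta/4$, and is affine in between. By Jackson's theorem, a polynomial $g$ of degree at most $CKR/\eta$ approximates it within $1/K$ on $[-R,R]$. On that interval,
\begin{equation}\label{g}
\begin{gathered}
-\tfrac1K\le g\le1+\tfrac{\lambda+1}K,\\
|g(s)|\le\tfrac1K\ \text{ if }s\le\tfrac\eta8,\qquad g(s)\ge1+\tfrac{\lambda-1}K\ \text{ if }s\ge\tfrac\eta4.
\end{gathered}
\end{equation}
By the definition of $F_K$,
\begin{gather*}
\frac RK(z+s/R)^K=F_K(z+s/R,\ g(s)z)+z^{K-1}\Xi,\\
\Xi=g(s)^{K-1}\bigl[s+Rz\bigl(1-(1-\tfrac1K)g(s)\bigr)\bigr].
\end{gather*}
The computation in \eqref{chain} now gives the polynomial identity
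\begin{equation}\label{key}
\begin{split}
\cL_0^{u,\alpha}\phi+\int_E\omega\,\pi(\mathrm de)={}&\frac{K-1}{2R}z^{K-2}|\sigma^\top D_x\hat\psi-\alpha|^2\\
&+\int_\V F_K(z+s/R,\ g(s)z)\,\mu(\mathrm dv')+z^{K-2}\,\Pi,
\end{split}
\end{equation}
where
\[
\Pi=z\Bigl(G-\frac{Rz}K+\int_\V\Xi\,\mu(\mathrm dv')\Bigr).
\]
The first two terms on the right of \eqref{key} are sums of squares. For the integral, this holds because sums of squares of bounded degree form a closed convex cone. The factor $z^{K-2}$ is a square, and $\Pi$ does not involve $\alpha$.

\subsection{Estimate of $\Pi$}
Work on $\mathcal K$, with $v'\in\V$. By \eqref{K} and \eqref{g}, the square bracket in $\Xi$ is at least $s-\eta/8$ and has absolute value at most $4R$. Thus $\Xi$ can be negative only where $|g|\le1/K$. It follows that
\begin{equation}\label{Xi}
-4R/K\le\Xi\le4Re^{\lambda+1},\qquad\Xi\ge\tfrac\eta8e^{(\lambda-1)/4}\ \text{ if }s\ge\eta/4.
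\end{equation}
For the last bound we used $\log(1+x)\ge x/2$ on $[0,1]$.

Since $\eta\le\varepsilon$ and $\lambda\ge2$, \eqref{K} gives $6R/K\le\varepsilon/8$. In the first case of \eqref{alt}, we therefore have $\Pi/z\ge\varepsilon/4$. In the second case,
\[
\Pi/z\ge-\Lambda^C-1+\Lambda^{-C}\tfrac\eta8e^{(\lambda-1)/4},
\]
with $C$ independent of $\lambda$. Choose $\lambda=C_1\log\Lambda$, where $C_1$ is so large that the right side is at least $1$. Then $e^\lambda$, $K$ and $\deg g$ are bounded by powers of $\Lambda$. By \eqref{Xi},
\[
\min_S\Pi\ge\varepsilon/8,\qquad\max_{\mathcal K}|\Pi|\le\Lambda^C,\qquad\deg\Pi\le\Lambda^C.
\]
Hence \eqref{put} gives $\Pi\in Q_q(S)$ for some $q\le\Lambda^C$. All the explicit squares above also have degree at most $\Lambda^C$. So \eqref{term} and \eqref{key} complete the verification of \eqref{C1}--\eqref{C4} for $q\ge\Lambda^C$. By \eqref{ends}, replacing $\varepsilon$ with $\varepsilon/C$ proves (ii).

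\subsection{Proof of (iii)}
The convergence of $V^{[q]}$ follows from (i), (ii) and Lemmas \ref{pen} and \ref{sampling}. Let $p<V(0,\cdot)$ on $\Gamma$. The increasing open sets $\{P_k(0,\cdot)>p\}$ cover the compact set $\Gamma$, so one of them does. Lemma \ref{sampling} and (ii) then give $\hat p\in\mathcal P_q$ with $\hat p>p$ on $\Gamma$. By Putinar's theorem, $\hat p-p\in Q_{q'}(\Gamma)$ for some $q'\ge q$. The certificate for $\hat p$ therefore shows that $p\in\mathcal P_{q'}$.\qed

\appendix

\section{Proof of Lemma \ref{sampling}}\label{appA}

Write \eqref{sampled} as $P_{k,h}(t,\cdot)=\mathcal T_hP_{k,h}(t+h,\cdot)$. Two solutions of \eqref{sde} with the same controls satisfy $\E|x_s-x_s'|^2\le e^{Cs}|x_0-x_0'|^2$. Thus $\operatorname{Lip}\mathcal T_hg\le e^{Ch}(\operatorname{Lip}g+Ckh)$, which proves the Lipschitz bound.

Fix $k$. The operator $\mathcal T_h$ is monotone and commutes with the addition of constants, and $0\le P_{k,h}\le M+kT$. For $g\in C_b^3$, It\^o's formula gives, uniformly in $x$,
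\[
\mathcal T_hg=g+h\max_v\min_u\{A^{u,v}g+l_k\}+O(h^{3/2}).
\]
Comparison with a mollification of $m$ at scale $\rho\le1$ gives
\[
|P_{k,h}(t,\cdot)-m|\le C\rho+C(T-t)(k+1/\rho).
\]
The scheme is therefore monotone, stable and consistent, and attains the terminal condition uniformly. As in \cite{BS}, its upper and lower half-relaxed limits are a subsolution and a supersolution of \eqref{isaacs}. By comparison both equal $P_k$, which is the asserted convergence.

Now let Assumption \ref{A2} hold. We use extremal aiming \cite{KS} to prove, by backward induction on the grid, that
\begin{equation}\label{aim}
P_k(t,x')\le P_{k,h}(t,x)+\lambda_t|x'-x|^2+e_t\quad\text{for all }x,x'.
\end{equation}
At $T$ this holds with $\lambda_T=k/\sqrt h$ and $e_T=C/\lambda_T$. Assume it at $t+h$, write $\lambda=\lambda_{t+h}$, and fix $x,x'$. Put
\[
H(u^2,v)=2\lambda\langle x'-x,f^2(x,u^2,v)\rangle+l^2(x,u^2,v).
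\]
Let $u^*(v)$ be a Borel minimizer of $H(\cdot,v)$, and let $v^*$ maximize $\min_{u^2}H$. Then
\begin{equation}\label{saddle}
H(u^*(v),v)\le H(u^2,v^*)\quad\text{for all }u^2,v.
\end{equation}

Fix a control $u=(u^1,u^2)$, and use the strategy $\zeta[v]=(u^1,u^*(v))$ in \eqref{dpp}. Let $X$ start at $x$ under $(u,v^*)$, and let $X'$ start at $x'$ under $(\zeta[v],v)$. Put $Y=X'-X$. The noise coefficients of the two processes differ by at most $C|Y|$. Hence, for $s\le h$,
\[
\E|Y_s-Y_0|^2\le C(h^2+h|Y_0|^2),\qquad\E|X_s-x|+\E|X_s'-x|\le C(|Y_0|+\sqrt h).
\]
Apply It\^o's formula to $|Y|^2$, and freeze the drifts and running costs at $x$. The terms with $f^1$, $l^1$ and $d$ cancel, and \eqref{saddle} controls the remaining frozen terms. We get
\begin{align*}
&\E\Bigl[\lambda|Y_h|^2+\int_0^h\bigl(l_k(X'_s,\zeta[v]_s,v_s)-l_k(X_s,u_s,v^*)\bigr)\dd s\Bigr]\\
&\qquad\le\lambda|Y_0|^2+Ch\bigl(\lambda|Y_0|^2+\lambda h+k|Y_0|+k\sqrt h\bigr)\\
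&\qquad\le(1+Ch)\lambda|Y_0|^2+Ch(\lambda h+k^2/\lambda).
\end{align*}
Insert \eqref{aim} at $t+h$ into \eqref{dpp}, use this estimate, and take the infimum over $u$. This proves \eqref{aim} at $t$, with $\lambda_t=(1+Ch)\lambda$ and $e_t=e_{t+h}+Ch(\lambda h+k^2/\lambda)$. All $\lambda_t$ are comparable to $k/\sqrt h$, so $e_0\le Ck\sqrt h$. Take $x'=x$.\qed

\section{Proofs of Lemma \ref{smooth} and Proposition \ref{switch}}\label{appB}

Both proofs use Krylov's method of shaking the coefficients \cite{Krylov}. Its combination with switching costs is in the spirit of \cite{BJ}. We need only the elementary half of dynamic programming: a value is at most the cost of using a constant control for a deterministic time and continuing almost optimally. Our costs are Lipschitz in the initial state, uniformly in the controls, so the continuation can be chosen on a countable Borel partition.

\begin{proof}[Proof of Lemma \ref{smooth}]
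For $\rho\in[0,1]$ and $t\in[-1,T]$, define $W^\rho$ as in \eqref{W}, with an additional predictable control $|z_s|\le\rho$, and with $f,\sigma,\chi,l,d$ evaluated at the state shifted by $z_s$. The integrals of $\alpha$ and $\beta$ cancel when two trajectories with the same integrands are compared. Hence $W^\rho$ is $C$-Lipschitz in $(x,b,v)$, and $|W^\rho-W|\le C\rho$.

Changing the horizon by $\tau\le1$ changes $W^\rho$ by at most $C\sqrt\tau$. For one inequality, extend a control with $\alpha=\beta=0$. For the other, restrict it to the shorter horizon and apply the conditional Jensen inequality to the positive part. Jensen's inequality and the choice $\alpha=\beta=0$ also give $b^-\le W\le b^-+M+T$. Together with the elementary inequality above, this proves (i).

Let $\xi=(x,y,\nu)$ be the original process under a constant control $c$. For constants $|z|\le\rho$ and $z'\in\R$, the process $\xi-(z,z',0)$ is a shaken trajectory. Thus, for $0<s<\rho^2$,
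\[
W^\rho(t-s,\xi_0-(z,z',0))\le\E\Bigl[\int_0^\tau d(x_{s'})\dd s'+W^\rho(t-s+\tau,\xi_\tau-(z,z',0))\Bigr].
\]
Average over $(s,z,z')$ with a smooth probability density supported in $0<s<\rho^2$, $|z|,|z'|<\rho$. The averaged function $\phi$ is a test function with $|\phi-W|\le C\rho$. Dividing by $\tau$ and letting $\tau\downarrow0$ gives $\cL^c\phi+d\ge0$. Subtract $C\rho$ and take $\rho$ small to obtain (ii).

For (iii), keep $c$ fixed and maximize over the shaking control. The same argument applies with the inequalities reversed and with constants depending on $c$ and $g$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{switch}]
Put $\rho=c_0\eta/k$, where $c_0\in(0,1)$ is a small constant. Then $\rho^2<h$. For a bounded Lipschitz function $g(x,v)$ on the whole space, let
\[
\mathcal S_\tau^\rho g(x,v)=\inf\E\Bigl[\int_0^\tau l_k(X_s+z_s,u_s,v+z_s')\dd s+g(X_\tau,v)\Bigr].
\]
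The infimum is over controls $u$ and predictable shifts $|z|,|z'|\le\rho$. The process $X$ starts at $x$, and its coefficients are evaluated at $(X_{s-}+z_s,u_s,v+z_s')$. For $\tau,\tau'\le1$, the usual mean-square estimates give
\begin{equation}\label{S}
\begin{gathered}
\operatorname{Lip}\mathcal S_\tau^\rho g\le e^{C\tau}(\operatorname{Lip}g+Ck\tau),\qquad|\mathcal S_\tau^\rho g-\mathcal S_\tau^0g|\le C(\operatorname{Lip}g+k)\rho,\\
|\mathcal S_\tau^\rho g-\mathcal S_{\tau'}^\rho g|\le C(\operatorname{Lip}g+k)|\tau-\tau'|^{1/2}.
\end{gathered}
\end{equation}

We define $w$ on $[-h,T]$ backward from $w(T,x,v)=m(x)$. For each grid time $t'\in\{0,h,\dots,T\}$, put
\begin{gather*}
\bar w(t',x)=\max_{v\in\V}w(t',x,v),\qquad g_{t'}=\max\{w(t',\cdot),\bar w(t',\cdot)-\eta\},\\
w(t'-\tau,\cdot)=\mathcal S_\tau^\rho g_{t'}\quad(0<\tau\le h).
\end{gather*}
Taking maxima does not increase Lipschitz constants. Thus $w$ is bounded by $Ck$, is $Ck$-Lipschitz in $(x,v)$, and is $\frac12$-H\"older in time with constant $Ck$ on each interval $[t'-h,t')$. Its left limit at $t'$ is $g_{t'}$. Let $j_{t'}=g_{t'}-w(t',\cdot)\ge0$ be the size of its downward jump. Since $g_{t'}\ge\bar w(t',\cdot)-\eta$, induction with \eqref{sampled} and \eqref{S} yields
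\begin{equation}\label{g0}
g_0(x,v)\ge P_{k,h}(0,x)-(1+T/h)(\eta+Ck\rho)\ge P_{k,h}(0,x)-C\varepsilon.
\end{equation}

Let $X$ solve \eqref{sde} from $x$ with constant actions $(u,v)$. For constant shifts $z,z'$, the process $X-z$ is a shaken trajectory with parameter $v-z'$. Hence, for $\tau<h$,
\begin{align*}
w(t,x-z,v-z')\le{}&\E\Bigl[\int_0^\tau l_k(X_s,u,v)\dd s+w(t+\tau,X_\tau-z,v-z')\Bigr]\\
&+\sum_{t<t'\le t+\tau}\E j_{t'}(X_{t'-t}-z,v-z'),
\end{align*}
where the sum runs over grid times. Let $\varrho(s,z,z')$ be a rescaled smooth probability density supported in $0<s<\rho^2$, $|z|,|z'|<\rho$. Put $\psi_0=w*\varrho$ for $t\in[0,T]$. Then $\|\psi_0\|_{C^3}\le Ck\rho^{-6}$. Replace $t$ by $t-s$ above, integrate against $\varrho$, divide by $\tau$ and let $\tau\downarrow0$. This gives
\begin{equation}\label{defect}
\partial_t\psi_0+A^{u,v}\psi_0+l_k\ge-\sum_{t'}\int j_{t'}(x-z,v-z')\varrho(t-t',z,z')\dd z\dd z'
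\end{equation}
for $t<T$, and by continuity for $t=T$.

Suppose that the right side of \eqref{defect} is nonzero. Then there is a grid time with $0<t-t'<\rho^2$, and a point $(x-z,v-z')$ at which $w(t',\cdot)<g_{t'}=\bar w(t',\cdot)-\eta$. By the regularity of $w$ on both sides of $t'$,
\[
\psi_0(t,x,v)\le\bar w(t',x)-\eta+Ck\rho.
\]
Let $v^*\in\V$ attain $\bar w(t',x)$. Then $w(t',x,v^*)=g_{t'}(x,v^*)=\bar w(t',x)$, so
\[
\psi_0(t,x,v^*)\ge\bar w(t',x)-Ck\rho.
\]
For small $c_0$ we conclude that $\psi_0(t,x,v^*)\ge\psi_0(t,x,v)+\eta/2$.

Finally, $\psi_0(T,\cdot)\le m+Ck\rho\le m+\varepsilon$ and $\psi_0(0,\cdot)\ge g_0-Ck\rho$. In view of \eqref{g0} and \eqref{defect}, the function $\psi=\psi_0-\varepsilon(2+T-t)$ has all the required properties.
\end{proof}

\end{document}
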